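# The Projection Bound versus the Lasserre Hierarchy for Quadratic Assignment with Random Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection bound PB of Hadley, Rendl and Wolkowicz is compared with the Lasserre hierarchy on large quadratic assignment problems. One matrix contains distances of negative type from a fixed compact space. The other contains i.i.d. flows with finite moments. If the distance matrix has constant row sums, every fixed level of the hierarchy is asymptotically equal to PB. Otherwise its gain is limited by the linear term arising from the projection. For Gaussian flows on a torus, a fixed level therefore closes only a vanishing fraction of the gap left by PB. The main tool is a deterministic lifting theorem: over any finite alphabet, a well conditioned covariance matrix with sufficiently small off-diagonal blocks extends to any prescribed level of the hierarchy.

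**Key Words:** quadratic assignment problem, eigenvalue bounds, Lasserre hierarchy, sums of squares, random matrices.

## 1 Introduction

The *Quadratic Assignment Problem* QAP asks for a cheapest placement of $n$ facilities at $n$ locations. Given symmetric matrices $A$ of distances and $B$ of flows, one minimizes

$$f(X)=\operatorname{tr}AXBX^t$$

over the set $\Pi$ of permutation matrices. Exact methods for this problem depend on good lower bounds.

Finke, Burkard and Rendl [6] bounded $f$ through the eigenvalues of $A$ and $B$. Hadley, Rendl and Wolkowicz [8] first projected both matrices onto the complement of the all-ones vector, and obtained the much stronger bound PB in $O(n^3)$ operations. They recommended it for its ratio of quality to running time. Part of their evidence came from floor planning instances with planar distances and random flows. Stronger and more expensive semidefinite bounds followed, see [1, 17], and the Lasserre hierarchy [11] continues these to a sequence that ends at the optimum. Each fixed level has polynomial size. How much do these levels gain over PB on large instances?

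For distances and random flows we prove that the eigenvalue part of PB cannot be improved, to leading order, at any fixed level. Let $LAS_k$ be the bound of level $k$. Suppose that $A$ contains distances of negative type in a fixed compact space, for instance $l_1$, Euclidean or squared Euclidean distances in a cube. Suppose that the flows are i.i.d. with finite moments. If $A$ has constant row sums, then almost surely

$$LAS_k=PB+o(n^{3/2})\qquad\text{for every fixed }k .$$

For other row sums, the gain is at most the size of the linear term in PB, up to the same error. The scale $n^{3/2}$ is the relevant one: for Gaussian flows on a grid or a torus, the optimum lies a positive multiple of $n^{3/2}$ above all these bounds. The result also holds for explicit flows, such as Paley graphs.

The closest earlier work concerns a random quadratic form in $\pm1$ variables, which corresponds to locations at just two distinct points. Montanari and Sen [13] showed that the basic semidefinite relaxation does not improve the eigenvalue bound. This was extended to degree four in [10, 12] and to degree six in [9]. For Gaussian coefficients, Ghosh, Jeronimo, Jones, Potechin and Rajendran [7] reached degree $n^{\delta}$. Conditional evidence that no efficient certificate does better is given in [3]. A QAP requires many-valued variables and the permutation constraints, and these theorems do not provide them.

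Our route is a general lifting theorem. Mohanty, Raghavendra and Xu [12] lift $\pm1$ solutions from degree two to degree four. Kunisky [9] lifts to higher degrees under incoherence conditions. These conditions exclude the low rank projections that eigenvalue bounds call for, and he conjectured that a next order correction to his construction is needed there. We give a corrected construction that works for every fixed degree and every finite alphabet. It needs only a bounded condition number and small off-diagonal blocks, and it uses no randomness.

Section 2 defines the bounds. Section 3 proves the lifting theorem, and Section 4 applies it to the projected variables of [8]. Section 5 works out three families of instances and the consequences for Branch and Bound.

## 2 Relaxations of QAP

We use the notation of [8]. Thus $u$ is the all-ones vector, $r(A)=Au$ and $s(A)=u^tAu$. The columns of $V$ form an orthonormal basis of $\{u\}^\perp$. We put $Q=VV^t$, $\hat A=V^tAV$ and $\hat B=V^tBV$. The vector of eigenvalues of $A$ is $\lambda(A)$, and $\langle a,b\rangle_-$ is the least scalar product of $a$ with a rearrangement of $b$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. Rows of $X$ correspond to locations, and columns to facilities.

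Every $X\in\Pi$ equals $\frac1n uu^t+VYV^t$, where $Y=V^tXV$ is orthogonal. With $f_0:=s(A)s(B)/n^2$ this gives

$$f(X)=f_0+\operatorname{tr}\hat AY\hat BY^t+\tfrac2n\,(Qr(A))^tX\,Qr(B).\tag{2.1}$$

The bound of [8] minimizes the last two terms separately:

$$PB=f_0+\langle\lambda(\hat A),\lambda(\hat B)\rangle_-+\tfrac2n\langle Qr(A),Qr(B)\rangle_- .$$

We abbreviate

$$\lambda:=\lambda_{\max}(\hat B),\qquad \tau:=\tfrac2n\|Qr(A)\|\,\|Qr(B)\| .$$

If $A$ or $B$ has constant row sums, then $\tau=0$. In that case PB is the minimum of $f$ over the orthogonal matrices fixing $u$ [8, Corollary 4.1]. In general this minimum is NP-hard to compute [5].

A *pseudoexpectation of level* $k$ on $\Pi$ is a linear functional $\tilde E$ on the polynomials in $X$ of degree at most $2k$ such that

- $\tilde E1=1$, and $\tilde Ep=0$ if $p$ vanishes on $\Pi$;
- $\tilde E$ is nonnegative on monomials and on squares of polynomials of degree at most $k$.

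Let $LAS_k$ be the minimum of $\tilde Ef$. For a partial assignment $\alpha$, the bound $LAS_k(\alpha)$ is defined in the same way, with $\Pi$ replaced by the permutations that extend $\alpha$. Comparisons of the following kind are well known, see [1].

**Lemma 2.1** *We have $PB\le LAS_1\le LAS_2\le\dots\le\min_\Pi f$. If $A$ has zero diagonal and $\hat A\preceq0$, then*

$$PB\ \ge\ f_0-\lambda\,s(A)/n-\tau .$$

**Proof.** Let $p_a$ and $q_b$ be orthonormal eigenvectors of $\hat A$ and $\hat B$. The numbers $\tilde E(p_a^tYq_b)^2$ form a doubly stochastic matrix, and so do the entries of $\tilde EX$. By (2.1) and Birkhoff's theorem, $\tilde Ef\ge PB$. The rest of the chain is immediate. If $\hat A\preceq 0$, then $\langle\lambda(\hat A),\lambda(\hat B)\rangle_-\ge\lambda\operatorname{tr}\hat A=-\lambda s(A)/n$. The Cauchy–Schwarz inequality bounds the linear term. $\square$

## 3 Lifting of covariance matrices

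This section does not involve QAP. We construct pseudoexpectations on a product $\Omega^N$ with prescribed second moments.

Let $\Omega$ have $d+1\geq 2$ elements, and let $E$ be the uniform average over $\Omega$. Choose $\varphi:\Omega\to\Re^d$ so that $1,\varphi_1,\dots,\varphi_d$ is an orthonormal basis of the functions on $\Omega$. The matrix

$$\Gamma(x):=E[(1+x\cdot\varphi)\varphi\varphi^t]$$

is affine in $x$, with $\Gamma(0)=I$ and $\Gamma(\varphi)=\varphi\varphi^t$.

Vectors in $\Re^{Nd}$ are split into $N$ blocks of length $d$. Let $\Sigma$ be a symmetric matrix of order $Nd$ with

$$\Sigma_{ii}=I,\qquad \varepsilon I\preceq\Sigma\preceq KI,\qquad\|\Sigma_{ij}\|\le\mu\le1\quad(i\ne j).\tag{3.1}$$

Fix a degree $D\geq 1$. **In this section the constants in $O(\cdot)$ depend only on $\Omega,\varepsilon,K,D$, and never on $N$ or $\mu$.** "Bounded" means $O(1)$.

### Kernels

Let $\mathcal F$ be the space of polynomials of degree at most $D$ in $m\in\Re^{Nd}$, with orthonormal basis $m^\nu/\sqrt{\nu!}$. Products are truncated at degree $D$. The transpose of multiplication by $p$ is the differential operator $p(\partial)$. The multiplication map $\mathsf M:\mathcal F\otimes\mathcal F\to\mathcal F$ has norm at most $2^{D/2}$, because $\mathsf M\mathsf M^t$ is diagonal with entries $2^{|\nu|}$.

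A *kernel* is a power series $\kappa(m,m')$ truncated at degree $D$ in each argument. We identify it with its coefficient matrix in the above basis, and $\|\kappa\|$ is the norm of that matrix. For example, $e^{m\cdot m'}$ is the identity.

Call a substitution without constant term *bounded* if each homogeneous part is bounded as a linear map from a tensor power of $\Re^{Nd}$ to $\Re^{Nd}$. Examples are bounded matrices, a fixed power series applied to each block, and sums and compositions of these. A form of degree $j$ has norm $\sqrt{j!}$ times the Euclidean norm of its symmetric coefficient tensor. Hence a bounded substitution induces a bounded operator $U$ on $\mathcal F$, and it acts on kernels by $\kappa\mapsto U\kappa U^t$.

For a family $\alpha=(\alpha_1,\dots,\alpha_N)$ of kernels we use the row and column norms of operator space theory [14]:

$$\|\alpha\|_r=\Big\|\sum_i\alpha_i\alpha_i^t\Big\|^{1/2},\qquad\|\alpha\|_c=\Big\|\sum_i\alpha_i^t\alpha_i\Big\|^{1/2},\qquad\|\alpha\|_\infty=\max_i\|\alpha_i\| .$$

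The products in this display are matrix products. Elsewhere kernels are multiplied as power series unless we say otherwise, and families are multiplied index by index. Both $\|\alpha\|_r$ and $\|\alpha\|_c$ dominate $\|\alpha\|_\infty$. Families with values in $\Re^d$ or $\Re^d\otimes\Re^d$ are treated entry by entry.

The family $(m_i)$ is row bounded, and $(m_i')$ is column bounded. We call a family *summable* if it is a sum of $O(1)$ products $\alpha\beta$ with $\alpha$ row bounded and $\beta$ column bounded.

**Lemma 3.1** *Let $H$ be a scalar matrix, and write $(H\alpha)_i=\sum_jH_{ij}\alpha_j$.*

*(a) $\|\kappa\kappa'\|=O(\|\kappa\|\|\kappa'\|)$.*

*(b) $\|H\alpha\|_r\le\|H\|\|\alpha\|_r$ and $\|\alpha\gamma\|_r=O(\|\alpha\|_r\|\gamma\|_\infty)$. The same holds for column norms.*

*(c) A summable family $s$ is row and column bounded, and $s\gamma$ is summable if $\|\gamma\|_\infty=O(1)$. Moreover*

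$$\Big\|\sum_is_i\gamma_i\Big\|=O(\|\gamma\|_\infty),\qquad\|Hs\|_\infty=O(\max_{ij}|H_{ij}|),\qquad\|Hs\|_c=O(\max_j\|H_{\cdot j}\|).$$

**Proof.** The matrix of $\kappa\kappa'$ is $\mathsf M(\kappa\otimes\kappa')\mathsf M^t$, which gives (a). The norm $\|\alpha\|_r$ is that of the block row $[\alpha_1\cdots\alpha_N]$. Passing to $H\alpha$ multiplies this row by $H^t\otimes I$. Also, with matrix products,

$$\sum_i(\alpha_i\otimes\gamma_i)(\alpha_i\otimes\gamma_i)^t\preceq\|\gamma\|_\infty^2\sum_i\alpha_i\alpha_i^t\otimes I .$$

This proves (b), and with it the first sentence of (c).

Let $G_i$ be any matrices of a common size. Then $\sum_i\alpha_i\otimes\beta_i\otimes G_i$ is the product of the block row $(\alpha_i\otimes I\otimes I)$, the block diagonal matrix $(I\otimes I\otimes G_i)$ and the block column $(I\otimes\beta_i\otimes I)$. Its norm is thus at most $\|\alpha\|_r\|\beta\|_c\max\|G_i\|$. The three estimates follow by taking for $G_i$ the kernel $\gamma_i$, the $i$-th entry in a given row of $H$, and the $i$-th column of $H$. $\square$

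### The moment generating function

Put $\Delta=\Sigma-I$ and $J=\Sigma^{-1}-I$, so that $\Sigma J=-\Delta$. Let $\Sigma^{(2)}=I+\Delta^{(2)}$ be the matrix with blocks $\Sigma_{ij}\otimes\Sigma_{ij}$. It is a principal submatrix of $\Sigma\otimes\Sigma$, so $\varepsilon^2I\preceq\Sigma^{(2)}\preceq K^2I$. Define

$$\Theta:=I-(\Sigma^{(2)})^{-1}=\Delta^{(2)}(\Sigma^{(2)})^{-1}.$$

Since $\sum_j\|\Delta_{ij}\|^4\le\mu^2\sum_j\|\Delta_{ij}\|^2=O(\mu^2)$,

$$\text{all rows and columns of }\Delta^{(2)}\text{ and }\Theta\text{ have norm }O(\mu).\tag{3.2}$$

Let $\Lambda(\eta)=\log Ee^{\eta\cdot\varphi}$. Its gradient $\Lambda'(\eta)$ equals $\eta$ plus terms of higher order. Let $\iota$ be the inverse power series. The only density on $\Omega$ under which $\varphi$ has mean $m_i$ is $1+m_i\cdot\varphi$. Hence $e^{\iota(m_i)\cdot\varphi-\Lambda(\iota(m_i))}=1+m_i\cdot\varphi$, and therefore

$$\Lambda(\iota(m_i)+\iota(m_i'))-\Lambda(\iota(m_i))-\Lambda(\iota(m_i'))=\log(1+m_i\cdot m_i').\tag{3.3}$$

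We apply $\iota$ and $\Lambda'$ to vectors in $\Re^{Nd}$ block by block, and define $m=m(\theta)$ by

$$\theta=\iota(m)+Jm.\tag{3.4}$$

This substitution is bounded. So is its inverse, by induction on the degree in $m=\Sigma\theta-\Sigma(\iota(m)-m)$. Norms of kernels in the variables $\theta$, $m$ and $\Sigma^{-1/2}m$ thus agree up to bounded factors.

With $q_i=m_i\otimes m_i$, set

$$W=\sum_i\Lambda(\iota(m_i))+\tfrac12m^tJm,\qquad R=\tfrac14q^t\Theta q,\qquad Z(\theta)=e^{W+R}.$$

Define a linear functional $\mathcal L$ on the polynomials in $x\in\Re^{Nd}$ by the formal identity $\mathcal Le^{\theta\cdot x}=Z(\theta)$. From (3.4) we get $\nabla_\theta W=m$, which is $\Sigma\theta$ to first order. The series $R$ starts in degree four. Hence

$$\mathcal L1=1,\qquad\mathcal Lx=0,\qquad\mathcal Lxx^t=\Sigma.\tag{3.5}$$

The function $W$ is a mean field free energy, compare [15]. Its expansion is a sum over trees, as are the connected parts of the pseudomoments in [9]. The term $R$ is the correction mentioned in the introduction.

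Positivity of $\mathcal L$ is governed by the kernel

$$\kappa:=\frac{Z(\theta+\theta')}{Z(\theta)Z(\theta')}.$$

Write $m'=m(\theta')$, $q_i'=m_i'\otimes m_i'$ and $t_i=m_i\cdot m_i'$. The family $q$ is row bounded, $q'$ is column bounded, and $t$ is summable.

**Lemma 3.2** *Let*

$$\ell:=m^tJm'+\sum_i\log(1+t_i)+\tfrac12q^t\Theta q'.$$

*Then $\|\ell\|=O(1)$ and $\|\kappa-e^\ell\|=O(\mu)$.*

**Proof.** The first claim follows from Lemma 3.1. Put

$$w=m(\theta+\theta'),\qquad\delta=w-m-m',\qquad h=-J\delta.$$

By (3.4), $\iota(w)=\iota(m)+\iota(m')+h$. Define a fixed blockwise power series $c$ by

$$\Lambda'(\iota(m)+\iota(m')+h)=m+m'+h+c(m,m',h).$$

Then $\delta=h+c$, and the equation $h=-J(h+c)$ becomes

$$h=\Delta\,c(m,m',h).\tag{3.6}$$

The series $c$ has no terms of degree below two, and $c(m,0,0)=c(0,m',0)=0$. So each of its monomials contains two factors of one of the types $mm'$, $mh$, $hm'$, $hh$.

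Suppose that the parts of $h$ of total degree less than $j$ in $(m,m')$ are row and column bounded. This holds for $j=1$, since $h$ has no constant term. The part of degree $j$ of $c$ involves only these parts of $h$, so it is summable. By (3.6), the part of degree $j$ of $h$ is row and column bounded. After $2D$ steps we find that $h$ and $\delta$ are row and column bounded, and that each monomial of $c$ is summable. The entries of $\Delta$ are at most $\mu$ in absolute value, so (3.6) and Lemma 3.1(c) give

$$\|h\|_\infty=O(\mu).$$

Insert $w=m+m'+\delta$ into the definition of $W$, and use (3.3) and $J\delta=-h$. This yields

$$W(\theta+\theta')-W(\theta)-W(\theta')=m^tJm'+\sum_i\log(1+t_i)+\sum_ih_i\cdot\Big(\int_0^1c_i(m,m',\xi h)\,d\xi-\tfrac12c_i(m,m',h)\Big).$$

The family in parentheses is summable, so the last sum has norm $O(\mu)$.

Next, $w_i\otimes w_i=q_i+q_i'+s_i$, where $s$ consists of products of the types $mm'$, $m\delta$, $\delta m'$, $\delta\delta$. So $s$ is summable, and

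$$R(\theta+\theta')-R(\theta)-R(\theta')=\tfrac12q^t\Theta q'+\tfrac14s^t\Theta(2q+2q'+s).$$

Apply Lemma 3.1(b) to a single row of $\Theta$. By (3.2),

$$\|\Theta q\|_\infty,\ \|\Theta q'\|_\infty,\ \|\Theta s\|_\infty=O(\mu).\tag{3.7}$$

Thus $\|\log\kappa-\ell\|=O(\mu)$. Neither kernel has a constant term, so their exponentials are finite sums. Lemma 3.1(a) completes the proof. $\square$

The next proof shows that $e^\ell$ is almost an orthogonal projection in suitable variables. The idea of projecting onto polynomials annihilated by certain second derivatives goes back to [9, 10].

**Lemma 3.3** *The smallest eigenvalue of $\kappa$ is at least $-O(\mu)$.*

**Proof.** Let $T$ be the symmetric matrix of $e^\ell$ in the variables $z=\Sigma^{-1/2}m$ and $z'=\Sigma^{-1/2}m'$. By Lemma 3.2 it suffices to show that the matrix square $T^2$ satisfies $\|T^2-T\|=O(\mu)$.

We have $z\cdot z'=m^tJm'+\sum_it_i$. Also, $\log(1+t_i)-t_i$ is divisible by $t_i^2=q_i\cdot q_i'$. Therefore $\ell=z\cdot z'+\ell_1$, where $\ell_1=\sum_iq_i\cdot\beta_i$ for a column bounded family $\beta$. Multiply $\beta$ by the bounded kernel $e^{z\cdot z'}\sum_{j\ge1}\ell_1^{j-1}/j!$. This gives a matrix identity

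$$T=I+\sum_aM_aC_a,\qquad\|C\|_c=O(1).$$

Here $a$ runs over the entries of $q$, and $M_a$ is multiplication by $q_a$. It follows that

$$T^2-T=(T-I)^tT=\sum_aC_a^t\,(M_a^tT).$$

It remains to show that the family $(M_a^tT)$ has column norm $O(\mu)$.

Put $b=\Sigma^{1/2}\partial_z=\Sigma\partial_m$. The family in question consists of the kernels $(b_i\otimes b_i)e^\ell$. We may differentiate before truncating, since every term of $e^\ell$ has the same degree in $m$ as in $m'$.

Let $g_i=m_i'/(1+t_i)$ and $y_i=(\Theta q')_i\,m_i$, where $(\Theta q')_i$ is read as a symmetric $d\times d$ matrix. Then $\partial_m\ell=Jm'+g+y$, and so

$$b\ell=g+v,\qquad v:=\Delta(g-m')+\Sigma y .$$

The families $g$ and $y$ are column bounded, and $g-m'=-tg$ is summable. By (3.7), $\|y\|_r=O(\mu)$. Hence

$$\|v\|_c=O(1),\qquad\|v\|_\infty=O(\mu).$$

The Hessian of $\ell$ in $m$ is block diagonal, with blocks $(\Theta q')_i-g_i\otimes g_i$. Since $\Sigma^{(2)}\Theta=\Delta^{(2)}$,

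$$(b_i\otimes b_i)\ell=\big[\Sigma^{(2)}(\Theta q'-g\otimes g)\big]_i=-g_i\otimes g_i+\big[\Delta^{(2)}(q'-g\otimes g)\big]_i .$$

Consequently

$$(b_i\otimes b_i)e^\ell=e^\ell\Big(g_i\otimes v_i+v_i\otimes g_i+v_i\otimes v_i+\big[\Delta^{(2)}(q'-g\otimes g)\big]_i\Big).$$

The first three terms have column norm $O(\mu)$ by Lemma 3.1(b). The family $q'-g\otimes g=q'(1-(1+t)^{-2})$ is summable. So the last term has column norm $O(\mu)$ by Lemma 3.1(c) and (3.2). $\square$

The last step explains the choice of $R$. Without it we would be left with $\Delta^{(2)}(g\otimes g)$. This need not be small, because $\|\Delta^{(2)}\|$ need not tend to zero with $\mu$.

We now translate these estimates into statements about $\mathcal L$. For a polynomial $p(x)$ of degree at most $D$, put $\hat p=Z(\partial)p$. Then $\hat p(y)=\mathcal L\,p(x+y)$. Define

$$|p|^2:=\|\hat p\|_{\mathcal F}^2=\sum_\nu(\mathcal L\,\partial^\nu p)^2/\nu!\,.$$

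**Lemma 3.4** *Let $p,p'$ have degree at most $D$.*

*(a) $\mathcal Lp^2\ge(\mathcal Lp)^2-O(\mu)|p|^2$.*

*(b) If $\deg p<D$, then $|x_ap|=O(|p|)$ for every coordinate $x_a$.*

*(c) If $\zeta$ is an entry of $x_ix_i^t-\Gamma(x_i)$, then $\mathcal L(\zeta pp')=O(\sqrt\mu\,|p|\,|p'|)$.*

**Proof.** We have $p(x)=\hat p(\partial_\theta)[e^{\theta\cdot x}/Z(\theta)]$ at $\theta=0$. With $\kappa$ written in the variables $\theta,\theta'$, this gives

$$\mathcal L(pp')=\langle\hat p,\kappa\hat p'\rangle,\qquad(\kappa\hat p)(\theta)=\mathcal L(pe^{\theta\cdot x})/Z(\theta),\tag{3.8}$$

the second identity holding up to degree $D$. Part (a) is Lemma 3.3 applied to $p-\mathcal Lp$.

For (b), note that $\widehat{x_ap}=y_a\hat p+(\partial_a\log Z)(\partial)\hat p$. By (3.8), $\partial_a\log Z=\kappa\hat x_a$, which is bounded in $\mathcal F$.

For (c), first let $\theta$ vanish outside block $i$, and consider power series in $\theta_i$ up to degree four. Write $\eta=\iota(m)$ and $m=\eta+c_0(\eta)$, where $c_0$ is blockwise and starts in degree two. Equation (3.4) becomes

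$$\eta=\Sigma\theta+\Delta c_0(\eta).$$

By induction on the degree, the coefficient vectors of $\eta$ are bounded in $l_2$, and those of $c_0(\eta)$ and $q$ are bounded in $l_1$. The entries of $\Delta$ and $\Theta$ are $O(\mu)$. So, coefficient by coefficient,

$$\eta_i=\theta_i+O(\mu),\qquad\nabla_{\theta_i}W=\Lambda'(\theta_i)+O(\mu),\qquad R=O(\mu).$$

Thus the moments of $x_i$ up to order four are within $O(\mu)$ of those of $\varphi$. Since $\zeta$ vanishes at $x_i=\varphi$, we obtain $\mathcal L\zeta^2=O(\mu)$ and $|\zeta|=O(1)$.

Now use Lemmas 3.2 and 3.3 with $2D$ in place of $D$. For a suitable $\mu'=O(\mu)$, the matrix $\kappa_+=\kappa+\mu'I$ is positive semidefinite and bounded. Hence

$$\|\kappa_+\hat\zeta\|^2\le\|\kappa_+\|\,\langle\hat\zeta,\kappa_+\hat\zeta\rangle=O(\mu).$$

By (3.8), the series $\psi(\theta)=\mathcal L(\zeta e^{\theta\cdot x})/Z(\theta)$ has norm $O(\sqrt\mu)$ up to degree $2D$. The kernel $\psi(\theta+\theta')$ then has Frobenius norm $O(\sqrt\mu)$. As in (3.8), the form $\mathcal L(\zeta pp')$ is represented by the kernel $\kappa(\theta,\theta')\,\psi(\theta+\theta')$. Lemma 3.1(a) gives (c). $\square$

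It remains to remove the errors, which is done by adding a little independent noise. A function on $\Omega^N$ has *degree* at most $k$ if it is a sum of functions of at most $k$ coordinates each.

**Theorem 3.1** *For every finite set $\Omega$ and all $\varepsilon>0$, $K$ and $k$, there is $\mu>0$ with the following property. Let $\varphi$ be a vector of orthonormal functions of mean zero on $\Omega$. Let $N$ be arbitrary, and let $\Sigma$ satisfy (3.1), with blocks of the size of $\varphi$. Then there is a linear functional $\tilde E$ on the functions on $\Omega^N$ such that*

1. *$\tilde E$ is the uniform average on functions of a single coordinate;*
2. *$\tilde E\,\varphi(\omega_i)\varphi(\omega_j)^t=\Sigma_{ij}$ for all $i,j$;*
3. *$\tilde EF^2\ge0$ for every $F$ of degree at most $k$.*

**Proof.** Complete $\varphi$ to a basis as above, and pad $\Sigma$ with an identity matrix. Put $\rho=\sqrt{1-\varepsilon/2}$. The matrix $I+\rho^{-2}(\Sigma-I)$ satisfies (3.1) with parameters $\varepsilon/2$, $2K$, $2\mu$. Construct $\mathcal L$ from this matrix, and take $D=2k$.

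For a function $F$ on $\Omega^N$ let

$$F[x]:=E\Big[F(\omega)\prod_i(1+x_i\cdot\varphi(\omega_i))\Big].$$

This polynomial is affine in each block, and its degree is at most that of $F$. Define $\tilde EF:=\mathcal LF[\rho x]$. Properties 1 and 2 follow from (3.5).

For $N=1$ and $F=F_0+F_1\cdot\varphi$, direct expansion gives

$$F^2[x]=F[x]^2+F_1^t(\Gamma(x)-xx^t)F_1.$$

For general $N$ we apply this identity in each block. For $S\subseteq\{1,\dots,N\}$, let $G_S(x)$ be the tensor of derivatives of $F[\cdot]$, taken once in each block of $S$ and evaluated at $\rho x$. Then

$$F^2[\rho x]=\sum_{|S|\le k}G_S^t\Big(\bigotimes_{i\in S}\big(\Gamma(\rho x_i)-\rho^2x_ix_i^t\big)\Big)G_S .\tag{3.9}$$

Since $\Gamma$ is affine,

$$\Gamma(\rho x_i)-\rho^2x_ix_i^t=(1-\rho)I+\rho(1-\rho)\,x_ix_i^t-\rho\,\big(x_ix_i^t-\Gamma(x_i)\big).$$

Expand the tensor product in (3.9) accordingly, and apply $\mathcal L$. Let $|G_S|^2$ be the sum of $|p|^2$ over the entries $p$ of $G_S$. For each $S$ there are $O(1)$ terms, of three kinds.

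- A term containing a factor $x_ix_i^t-\Gamma(x_i)$ contributes $O(\sqrt\mu)|G_S|^2$. Indeed, Lemma 3.4(b) lets us absorb the other factors into one copy of $G_S$. The degree stays at most $2k$, so Lemma 3.4(c) applies.
- The term $(1-\rho)^{|S|}G_S^tG_S$ contributes at least $(1-\rho)^k\|\mathcal LG_S\|^2-O(\mu)|G_S|^2$, by Lemma 3.4(a).
- Every other term is a sum of $O(1)$ squares of polynomials of norm $O(|G_S|)$. It contributes at least $-O(\mu)|G_S|^2$.

Finally, the definition of the norm gives

$$\sum_S|G_S|^2=\sum_S\sum_{S'\supseteq S}\rho^{2|S'\setminus S|}\|\mathcal LG_{S'}\|^2\le2^k\sum_S\|\mathcal LG_S\|^2 .$$

Therefore

$$\tilde EF^2\ge\big((1-\rho)^k-O(\sqrt\mu)\big)\sum_S\|\mathcal LG_S\|^2,$$

which is nonnegative when $\mu$ is small. $\square$

## 4 Bounds derived from the lifted solution

Fix a compact metric space and a continuous symmetric function $a(p,p')$ on it, with $a(p,p)=0$. We assume that $a$ is of *negative type*, that is,

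$$\sum_{s,t}c_sc_t\,a(p_s,p_t)\le0\qquad\text{whenever }\sum_sc_s=0.$$

A *distance matrix* is any matrix $A=(a(p_s,p_t))$ formed from $n$ points, repetitions allowed. It has zero diagonal and satisfies $\hat A\preceq0$.

A sequence of symmetric matrices $B=B_n$ with $\lambda>0$ is called *delocalized* if the following two conditions hold.

(i) $\|BQ\|=O(\lambda)$.

(ii) For each $\varepsilon>0$ there are $K\ge1$ and matrices $0\preceq P_n\preceq KI$ such that the entries of $P_n-I$ tend to zero uniformly, and $\operatorname{tr}QBQP_n\ge(1-\varepsilon)n\lambda$ for large $n$.

One should think of $P_n$ as a multiple of the projection onto the leading eigenvectors, as in [13]. For example, let $B$ be the adjacency matrix of a Paley graph. Then $P_n=Q+(2B+I-uu^t)/\sqrt n$ is twice the projection onto the eigenspace of $\lambda=(\sqrt n-1)/2$, and both conditions hold.

**Theorem 4.1** *Let $(B_n)$ be delocalized, and let $\varepsilon>0$. There is $\gamma>0$ such that, for every fixed $k$ and all sufficiently large $n$,*

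$$LAS_k(\alpha)\ \le\ f_0-\lambda\,s(A)/n+\varepsilon n\lambda$$

*for every distance matrix $A$ and every partial assignment $\alpha$ of at most $\gamma n$ facilities.*

**Proof.** In this proof the constants in $O(\cdot)$ depend only on $a$ and on condition (i). It suffices to obtain an error $O(\varepsilon n\lambda)$ for $\varepsilon\le1/4$. Take $K$ and $P=P_n$ from (ii), and put $\gamma=\varepsilon^2/K$.

*A product inside $\Pi$.* Partition the space into $M_0$ sets, within each of which $a\le\varepsilon^2$. Fix an integer $M\ge M_0/\gamma$, and let $N=\lfloor(1-2\gamma)n/M\rfloor$. Since $N(M+M_0)\le(1-\gamma)n$, we can choose $M$ disjoint *classes* of $N$ free locations, each class lying within one set of the partition.

Choose also $N$ disjoint *groups* of $M$ free facilities. Reserve for each group one location from every class. Extend $\alpha$ in any way to the remaining facilities and locations, of which there are at most $3\gamma n$ each. A permutation is now specified by matrices $X_1,\dots,X_N$ in the set $\Omega$ of $M\times M$ permutation matrices. The rows of $X_i$ are indexed by the classes. Each entry of $X$ depends on at most one $X_i$.

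Let $V_M$ be the matrix $V$ for size $M$, and consider the projected variables $Y_i=V_M^tX_iV_M$. Under the uniform distribution on $\Omega$, the entries of $\sqrt{M-1}\,Y_i$ are orthonormal and have mean zero. This is Schur orthogonality for the standard representation of the symmetric group. These entries serve as $\varphi$.

*The covariance.* Let $U$ be the $n\times N(M-1)$ matrix with one diagonal block $V_M$ for each group, and zero rows for all other facilities. Then $U^tU=I$, and $I-UU^t$ has rank at most $4\gamma n$.

Let $S$ be obtained from $(1-\varepsilon)U^tPU$ by replacing the diagonal blocks with identity matrices. By (ii), the off-diagonal blocks of $S$ tend to zero uniformly, and

$$S=\varepsilon I+(1-\varepsilon)U^tPU+o(1)\tag{4.1}$$

in norm. In particular $\frac\varepsilon2I\preceq S\preceq(K+1)I$ for large $n$.

Apply Theorem 3.1 to the matrix with blocks $I_{M-1}\otimes S_{ij}$, with $2k$ in place of $k$. We obtain $\tilde E$ with

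$$\tilde E\,(Y_i)_{ab}(Y_j)_{a'b'}=\frac{\delta_{aa'}(S_{ij})_{bb'}}{M-1}.\tag{4.2}$$

Every polynomial in $X$ restricts to a function on $\Omega^N$ of no larger degree. Every monomial restricts to a function equal to its own square. So $\tilde E$ is feasible for $LAS_k(\alpha)$. We now evaluate the terms of (2.1).

*The quadratic term.* Write $-QAQ=\Psi\Psi^t$, with rows $\psi_s$, and put $\bar a=s(A)/n^2$. Then

$$\sum_s\psi_s=0,\qquad\|\psi_s-\psi_t\|^2=2A_{st},\qquad\sum_s\|\psi_s\|^2=n\bar a .$$

In particular $\|\psi_s\|=O(1)$. Let $\chi$ be the matrix whose $M$ rows are the class means of the $\psi_s$, shifted so that they sum to zero. The shift is $O(\gamma)$. Hence every $\psi_s$ in a class lies within $O(\varepsilon)$ of the corresponding row of $\chi$.

Form $\bar\Psi$ by replacing each such $\psi_s$ with that row, and all other rows with zero. In the Frobenius norm,

$$\|\Psi-\bar\Psi\|_F=O(\varepsilon\sqrt n),\qquad\text{and hence}\qquad\frac{\|\chi\|_F^2}{M-1}=\bar a+O(\varepsilon).\tag{4.3}$$

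Let $B_0=QBQ$. The quadratic term in (2.1) equals $-\operatorname{tr}\Psi^tXB_0X^t\Psi$. Positivity of $\tilde E$ and the identity $XX^t=I$ give $\|\tilde E\,XB_0X^t\|\le\|B_0\|=O(\lambda)$. So replacing $\Psi$ by $\bar\Psi$ changes the value by $O(\varepsilon n\lambda)$.

The rows of $X^t\bar\Psi$ that belong to group $i$ form the matrix $X_i^t\chi=V_MY_i^tV_M^t\chi$. From (4.2) we get

$$\tilde E\,X^t\bar\Psi\bar\Psi^tX=\frac{\|\chi\|_F^2}{M-1}\,USU^t.$$

The matrix $P-UU^tPUU^t$ has norm at most $K$ and rank at most $8\gamma n$. Since $\gamma K=\varepsilon^2$, (4.1) and (ii) yield

$$\operatorname{tr}B_0USU^t=(1-\varepsilon)\operatorname{tr}B_0P+O(\varepsilon n\lambda)\ge n\lambda-O(\varepsilon n\lambda).$$

The quadratic term therefore has value at most $-\bar an\lambda+O(\varepsilon n\lambda)$.

*The linear term.* We have $(Qr(A))_s=\frac n2(\|\psi_s\|^2-\bar a)$. Each $X_i$ is uniform under $\tilde E$. So the entry of $(\tilde EX)^tQr(A)$ at a facility in a group is an average over one location from each class. By (4.3) it is $O(\varepsilon n)$. There are at most $3\gamma n$ other entries, each $O(n)$. Thus this vector has norm $O(\varepsilon n^{3/2})$.

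By (i), $\|Qr(B)\|=O(\lambda\sqrt n)$. The linear term therefore has value $O(\varepsilon n\lambda)$. Adding the terms of (2.1) proves the theorem. $\square$

Take $\alpha$ empty and combine the theorem with Lemma 2.1.

**Corollary 4.1** *For distance matrices $A$, delocalized $B$ and every fixed $k$,*

$$PB\ \le\ LAS_k\ \le\ PB+\tau+o(n\lambda).$$

*If $A$ or $B$ has constant row sums, then both $PB$ and $LAS_k$ equal $f_0-\lambda s(A)/n+o(n\lambda)$.*

By *random flows* we mean that $B_n$ is the leading part of an infinite symmetric array with zero diagonal. Its entries above the diagonal are i.i.d., with mean $\beta$, variance $\sigma^2>0$ and all moments finite.

**Corollary 4.2** *Random flows are almost surely delocalized, with $\lambda=(2+o(1))\sigma\sqrt n$. Hence, almost surely, $LAS_k\le PB+\tau+o(n^{3/2})$ for every fixed $k$, uniformly over all distance matrices.*

**Proof.** Write $B=\beta(uu^t-I)+\sigma\sqrt nH$. We use two standard facts about the Wigner matrix $H$.

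- Almost surely $\|H\|\to2$ [2].
- Fix $z$ with $\operatorname{Im}z>0$, and put $G=(H-zI)^{-1}$. Almost surely the entries of $G-g(z)I$ tend to zero uniformly, where $g$ is the Stieltjes transform of the semicircle law. This follows from [4, Theorem 2.6] and the Borel–Cantelli lemma.

The first fact gives $\lambda\le\|BQ\|\le(2+o(1))\sigma\sqrt n$.

Let $P=\operatorname{Im}G/\operatorname{Im}g(z)$. This matrix is positive semidefinite, its norm is bounded in terms of $z$, and $P-I$ tends to zero entrywise. From $HG=I+zG$ we get

$$\tfrac1n\operatorname{tr}HP\ \longrightarrow\ \frac{\operatorname{Im}(zg(z))}{\operatorname{Im}g(z)}=\operatorname{Re}z+\operatorname{Im}z\,\frac{\operatorname{Re}g(z)}{\operatorname{Im}g(z)} .$$

Take $\operatorname{Re}z=2-\varepsilon$, with $0<\varepsilon<1$. As $\operatorname{Im}z\to0$, the value $g(z)$ stays bounded and its imaginary part has a positive limit. So for small $\operatorname{Im}z$ the right side exceeds $2-2\varepsilon$.

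Finally, $\operatorname{tr}QBQP=\sigma\sqrt n\operatorname{tr}HP+o(n^{3/2})$, which proves (ii). Since $\operatorname{tr}P=n+o(n)$ and $\varepsilon$ is arbitrary, it also gives $\lambda\ge(2-o(1))\sigma\sqrt n$. Condition (i) follows. $\square$

## 5 Examples and Discussion

We evaluate the bounds on three families of locations, and compare them with the optimum.

- *Grid:* the $\sqrt n\times\sqrt n$ grid in the unit square, with $l_1$ distances. This is a special case of the floor planning instances in [8].
- *Torus:* the same grid with opposite sides identified, and $\sqrt n$ even.
- *Partition:* $n/q$ locations at each of $q$ points at mutual distance one, for fixed $q\ge3$.

Table 5.1 lists the distance of each quantity below $f_0$, in units of $\sigma n^{3/2}$. A smaller entry means a stronger bound.

| Locations | $PB$ | $LAS_k$, any fixed $k$ | Optimum |
|---|---|---|---|
| Grid | $\le1.545$ | $\ge1.333$ | $\le1.129$ |
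| Torus | $1$ | $1$ | $\le0.798$ |
| Partition | $2(1-1/q)$ | $2(1-1/q)$ | $\le2\sqrt{(\ln q)/q}$ |

Table 5.1: Bounds and optimum for large $n$

**Theorem 5.1** *For Gaussian random flows, the entries of Table 5.1 hold up to $o(1)$, with probability tending to one.*

**Proof.** The mean distance $s(A)/n^2$ tends to $2/3$, $1/2$ and $1-1/q$ respectively. The last two families have constant row sums.

On the grid, the row sum at $(x_1,x_2)$ is asymptotically $n\sum_j(x_j^2-x_j+\frac12)$. The sum has variance $1/90$ over the square. A second moment computation gives $\|Qr(B)\|=(1+o(1))\sigma n$ in probability. Hence $\tau=(2/\sqrt{90}+o(1))\sigma n^{3/2}$. The first two columns now follow from Lemma 2.1, Theorem 4.1 and Corollary 4.2.

For the last column, let $B'$ be $B-\beta(uu^t-I)$ with independent $N(0,2\sigma^2)$ entries added on the diagonal. Then $f(X)=\beta s(A)+\operatorname{tr}AXB'X^t$, and $f_0-\beta s(A)=O(n)$ in probability. By Gaussian concentration [16], the optimum is within $O(n)$ of its mean in probability. So it suffices to bound that mean.

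Consider a single cut, with matrix $\frac12(uu^t-yy^t)$. Here $y$ ranges over the $\pm1$ vectors with $xn$ positive entries. For two such vectors $y,z$,

$$\operatorname{Var}(y^tB'y-z^tB'z)=4\sigma^2(n^2-(y\cdot z)^2)\le4\sigma^2n\|y-z\|^2.$$

The Sudakov–Fernique inequality [16] states that a centered Gaussian process with smaller increment variances has a smaller expected maximum. With $g$ a standard Gaussian vector, it gives

$$E\max_y\tfrac12y^tB'y\le\sigma\sqrt n\,E\max_yg\cdot y\le2\sigma n^{3/2}\phi(\Phi^{-1}(x)).$$

Here $\phi$ and $\Phi$ are the normal density and distribution function. The last step bounds the sum of the $xn$ largest $g_j$ by $xn\xi+\sum_j(g_j-\xi)_+$, where $\Phi(\xi)=1-x$.

The torus distance is a combination of balanced cuts with total weight one. This gives $2\phi(0)=\sqrt{2/\pi}$. The grid distance is a sum of horizontal and vertical cuts, each of weight $1/\sqrt n$. This gives $4\int_0^1\phi(\Phi^{-1}(x))\,dx=2/\sqrt\pi$.

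For the partition, $\operatorname{tr}AXB'X^t$ is a centered term independent of $X$, minus the centered flow within the parts. The latter has variance at most $2\sigma^2n^2/q$. There are at most $q^n$ partitions, so its expected maximum is at most $2\sigma n^{3/2}\sqrt{(\ln q)/q}$. $\square$

For Gaussian flows on the torus and on partitions, a fixed level thus closes a vanishing fraction of the gap between PB and the optimum. On the grid it closes at most $51\%$ of that gap. The partitions show that all fixed levels can overestimate the distance from $f_0$ to the optimum by an arbitrarily large factor.

Since Theorem 4.1 allows fixed assignments, it also applies inside a search tree. Consider a Branch and Bound scheme that branches by placing one free facility at each free location, or the reverse. Suppose that it discards a node $\alpha$ only when $LAS_k(\alpha)$ reaches the value of a known permutation.

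**Corollary 5.1** *For Gaussian flows on the grid or the torus there is $c>0$ with the following property. For every fixed $k$, with probability tending to one, every such scheme generates at least $n^{cn}$ nodes.*

**Proof.** Apply Theorem 4.1 with $\varepsilon=1/20$. Its error term is then $(0.1+o(1))\sigma n^{3/2}$, while the last two columns of Table 5.1 differ by more than $0.2$. So every node of depth at most $\gamma n$ has a bound below the optimum, and none is discarded. The tree therefore has $n!/(n-\lfloor\gamma n\rfloor)!$ nodes at depth $\lfloor\gamma n\rfloor$. $\square$

These statements are asymptotic, with the level fixed first. They are compatible with large gains from semidefinite bounds at the sizes solved in practice. We have not determined how much of the term $\tau$ the hierarchy recovers when neither matrix has constant row sums. Nor do we know whether Theorem 4.1 persists for levels growing like a power of $n$, as the result of [7] does for $\pm1$ variables.
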